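\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\slo}{\underline\sigma}
\newcommand{\shi}{\overline\sigma}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Threshold for Learning Linear-Quadratic Mean-Field Games from Frozen Mean-Field States}
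\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast one can learn the stationary Nash equilibrium of a linear-quadratic mean-field game with ergodic cost and state dimension $m$. As in the mean-field actor-critic of Fu, Yang, Chen and Wang, each round freezes a mean-field state and samples transitions of one agent. Let $L$ and $\kappa>1$ bound the Lipschitz constants of the mean-field operator $\Lambda$ and of $(I-\Lambda)^{-1}$. Over all contractions with constant $L$, we prove that no randomized learner improves the error $L^S$ of $S\le m/2$ fixed-point iterations by more than a factor depending only on $L$. We then show that a dimension-free number of rounds suffices exactly when $L<1+1/\kappa$. Below this threshold we find the optimal linear rate in closed form, and accuracy $\varepsilon$ takes $\Theta(m/\varepsilon^2)$ transitions. At or above it, accuracy $\varepsilon$ takes $\Theta(m)$ rounds and $\Theta(m^2+m/\varepsilon^2)$ transitions. The sample bounds are for bounded mean-field states, fixed $L$, $\kappa$ and noise level, and a learner who knows the model except for its coupling and drift. The main step is a quadratic lower bound for solving an orthogonal linear system from adaptive, noisy matrix-vector products.
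\end{abstract}

\section{Introduction}
A mean-field game \citep{huang2006,lasry2007} replaces a large population of agents by one agent who responds to an aggregate. This suggests a way to learn an equilibrium. Freeze the aggregate, solve the resulting single-agent problem by reinforcement learning, replace the aggregate by the one that the new policy generates, and repeat. Each round applies an operator $\Lambda$ whose fixed points are the equilibria.

\cite{fu2019} carry out this plan for linear-quadratic games with ergodic cost, using actor-critic in the inner loop. They assume that a constant $L_0$, which they use to bound the Lipschitz constant of $\Lambda$, is less than one. Their guarantee for accuracy $\varepsilon$ uses about $\log(1/\varepsilon)/\log(1/L_0)$ rounds, whatever the state dimension $m$.

Both the rate and the assumption look improvable. The operator $\Lambda$ is affine, so a learner can extrapolate from earlier rounds or probe random directions. Moreover, the equilibrium is unique and well conditioned whenever $I-\Lambda$ has a Lipschitz inverse, which does not require contraction.

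We determine how much can be gained. Consider the games in which $\Lambda$ is $L$-Lipschitz, $(I-\Lambda)^{-1}$ is $\kappa$-Lipschitz with $\kappa>1$, and the equilibrium lies in the unit ball. The learner may be adaptive and randomized, and may freeze any point of that ball. It knows the single-agent model, which is arbitrary subject to a nondegeneracy condition (Assumption \ref{as:model}). It does not know the coupling or the drift. We obtain three results on the worst-case expected error.

(i) \emph{Under contraction alone, fixed-point iteration is optimal.} For every $S\le m-2$, the error after $S$ rounds is at least $\frac18(1-L)L^{S+1}\sqrt{1-S/m}$, even with unlimited samples. This covers almost the whole possible range, since $m+1$ exact rounds identify the game.

(ii) \emph{Contraction can be relaxed to $L<1+1/\kappa$.} In this region, changing only the mean-field update restores dimension-free linear convergence, and we compute the optimal rate. For fixed $L$, $\kappa$ and noise level, the sample complexity is $\Theta(m/\varepsilon^2)$.

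(iii) \emph{It cannot be relaxed further.} If $L\ge1+1/\kappa$, a learner with $o(m)$ rounds or $o(m^2)$ transitions does asymptotically no better than one that outputs zero. In the same sense as in (ii), the sample complexity is $\Theta(m^2+m/\varepsilon^2)$. Thus locating one vector costs as much as estimating the entire coupling matrix.

The main contributions are the lower bound in (i) and the $m^2$ bound in (iii). For the first, we eliminate one unknown per query and find a determinant ratio whose logarithm has a controlled drift. For the second, we reveal a few exact products to keep the posterior nearly uninformative, and control that posterior by integration by parts on the orthogonal group.

\vskip5pt
\noindent{\bf Related Work.}
Contraction is a common hypothesis in learning mean-field games \citep{guo2019,anahtarci2019,yardim2023,akbas2026}, and monotonicity is the usual alternative \citep{perrin2020}. \cite{yardim2024} prove PPAD-completeness and finite-population lower bounds for Lipschitz games on finite spaces. The obstruction here is informational, since a known linear-quadratic game is solved by linear algebra.

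Our problem reduces to solving a linear system from products with its matrix, without access to the transpose. The optimality of Krylov methods among deterministic algorithms goes back to \cite{nemirovsky1992}, and \cite{park2022} give exact deterministic bounds for fixed-point problems. Lower bounds for randomized matrix-vector algorithms are proved by \cite{simchowitz2018}, \cite{braverman2020} and \cite{chewi2023}. The closest work is \cite{derezinski2026}, which gives randomized lower bounds for general linear systems that are tight up to constant factors in the number of products. To our knowledge, earlier randomized bounds either lose a constant in the exponent or need a dimension much larger than the number of queries. Result (i) does neither. Reducing to a smaller random matrix by Schur complements is an idea of \cite{braverman2020}, who apply it to Wishart matrices.

\cite{derezinski2026} also show that a perfectly conditioned system needs $\Omega(m)$ exact products when the transpose is unavailable. The bound on rounds in (iii) is therefore not new. It yields only $\Omega(m)$ transitions, because a learner may change its query after every sample. Quadratic lower bounds are known for linear bandits with scalar feedback \citep{shamir2015}. Here the feedback is a vector, and orthogonality makes every row informative about the solution. Helping a noisy algorithm with exact answers is a device of \cite{feige1994}, and our integration by parts is a Schwinger-Dyson identity, as in \cite{collins2009}.

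Result (ii) adapts known tools. The update is a semi-iterative method of \cite{niethammer1983} and \cite{eiermann1985}, and the rate is computed much as in \cite{beckermann2005}. The matching lower bound follows the block Krylov simulation of \cite{chewi2023}.

\vskip5pt
\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $e_j$ for the standard basis vectors. Logarithms are natural. The constant $C$ may change between occurrences and is absolute unless stated otherwise.

\section{Linear-Quadratic Mean-Field Game}
We use the stationary formulation of \cite{fu2019}.

\begin{problem}[Drifted LQR]\label{pr:dlqr}
For a frozen mean-field state $\mu\in\RR^m$, an agent has dynamics
\[
x_{t+1}=Ax_t+Bu_t+\overline A\mu+d+\omega_t,
\]
with independent noises $\omega_t\sim\mathcal N(0,\Psi_\omega)$. It minimizes the long-run average of $x_t^\top Qx_t+u_t^\top Ru_t+\mu^\top\overline Q\mu$ over stabilizing policies $u=-Kx+b$, possibly with a fixed exploration noise added.
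\end{problem}

Let $\Lambda(\mu)$ be the stationary mean of the state under the optimal policy. A \emph{Nash mean-field state} is a fixed point $\mu^*=\Lambda(\mu^*)$, and the optimal policy $(K^*,b^*)$ at $\mu^*$ is the Nash policy. The following assumption is in force throughout.

\begin{assumption}\label{as:model}
We have $m\ge2$. The matrices $Q$, $R$ and $\Psi_\omega$ are positive definite, $(A,B)$ is stabilizable, and $I-A$ is invertible.
\end{assumption}

The formula below appears in the proof of Proposition 3.4 of \cite{fu2019}.

\begin{proposition}\label{prop:affine}
We have $\Lambda(\mu)=M\mu+c$, where $M=G\overline A$, $c=Gd$, and
\[
G=Q^{-1}(I-A)^\top\bigl[(I-A)Q^{-1}(I-A)^\top+BR^{-1}B^\top\bigr]^{-1}.
\]
The matrix $G$ is invertible. Given $(A,B,Q,R)$, observing a transition of Problem \ref{pr:dlqr} is equivalent to observing $\Lambda(\mu)+G\omega_t$.
\end{proposition}
\begin{proof}
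The proof is in \S\ref{pf:affine}.
\end{proof}

Let $\slo^2$ and $\shi^2$ be the smallest and largest eigenvalues of $G\Psi_\omega G^\top$. We fix $(A,B,Q,R,\overline Q,\Psi_\omega)$ and let $(\overline A,d)$ vary. Every pair $(M,c)$ arises in this way.

\begin{definition}[Class of Games]
For $L>0$ and $\kappa>1$, the class $\cG(L,\kappa)$ consists of the games with $I-M$ invertible and
\[
\|M\|\le L,\qquad \|(I-M)^{-1}\|\le\kappa,\qquad \|\mu^*\|\le1.
\]
\end{definition}

If $L<1$ and $\kappa\ge1/(1-L)$, the second inequality follows from the first. The class is then defined by contraction alone.

\begin{problem}[Learning from Frozen Mean-Field States]
A randomized learner knows $L$, $\kappa$ and all parameters except $(\overline A,d)$. In each of at most $S$ rounds, it freezes a vector $\mu$ with $\|\mu\|\le1$ and observes transitions of Problem \ref{pr:dlqr} from states and actions of its choice. All choices may be adaptive. After at most $n$ transitions in total, it outputs $\hat\mu$. The minimax error is
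\[
\cR(S,n)=\inf_{\text{learners}}\ \sup_{\cG(L,\kappa)}\ \EE\|\hat\mu-\mu^*\|.
\]
By $n=\infty$ we mean that each round reveals $\Lambda(\mu)$ exactly.
\end{problem}

An exact round determines the whole frozen problem. Hence lower bounds on $\cR(S,\infty)$ apply to every inner loop, including one with an exact critic or with free draws from stationary distributions. Their proofs do not use $\|\mu\|\le1$. Sample bounds need some such restriction, since large queries suppress the noise. If queries of norm up to $r\ge1$ are allowed, our sample lower bounds hold with $\slo/r$ in place of $\slo$.

\section{Mean-Field Update Beyond Contraction}
Suppose that $L<1+1/\kappa$. The eigenvalues of $M$ lie in
\[
X=\{z\in\CC\colon |z|\le L,\ |z-1|\ge1/\kappa\}.
\]
This set is a disc or a crescent. As $L$ reaches $1+1/\kappa$, the crescent closes around the point $1$, which is the source of the threshold.

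\subsection{The Rate}
If $L\le1-1/\kappa$, put $q=L$. Otherwise, there is a triangle with sides $1$, $L$ and $1/\kappa$. Let $\alpha$ and $\beta$ be its angles opposite to $1/\kappa$ and $L$, respectively, and put
\begin{equation}\label{eq:q}
q=\sin\Bigl(\frac{\pi\beta}{\pi+\alpha+\beta}\Bigr)\Big/\sin\Bigl(\frac{\pi(\alpha+\beta)}{\pi+\alpha+\beta}\Bigr).
\end{equation}

\begin{proposition}\label{prop:map}
We have $0<q<1$. There is a conformal bijection $\varphi$ from $\{|\zeta|<1/q\}$ onto $(\CC\cup\{\infty\})\setminus X$ with $\varphi(0)=\infty$ and $\varphi(1)=1$. Its expansion $\varphi(\zeta)=\sum_{j\ge-1}\theta_j\zeta^j$ has real coefficients and $\theta_{-1}\ne0$.
\end{proposition}
\begin{proof}
The map is constructed explicitly in \S\ref{pf:map}.
\end{proof}

\subsection{The Algorithm}
Algorithm \ref{alg} uses these coefficients to combine past mean-field states. When $X$ is a disc, $\varphi(\zeta)=1/\zeta$ and the update is the one of \cite{fu2019}.

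\begin{algorithm}[h]
\caption{Mean-Field Iteration with Memory.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Number of rounds $S$ and coefficients $\{\theta_j\}$. Set $\mu_0=0$.
\FOR{$s=0,\ldots,S-1$}
\STATE Obtain an estimate $\hat\Lambda_s$ of $\Lambda(\mu_s)$ from any single-agent solver.
\STATE Set $\mu_{s+1}\gets\theta_{-1}^{-1}\bigl(\hat\Lambda_s-\sum_{j=0}^s\theta_j\mu_{s-j}\bigr)$.
\ENDFOR
\STATE \textbf{Output:} $\mu_S$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Convergence of Algorithm \ref{alg}]\label{prop:conv}
For each $q_1\in(q,1)$, there is a constant $C_0$, depending only on $(L,\kappa,q_1)$, such that for every game in $\cG(L,\kappa)$ and every $s$,
\[
\|\mu_s-\mu^*\|\le C_0\Bigl(q_1^s+\sum_{j=1}^sq_1^j\|\xi_{s-j}\|\Bigr),\qquad\text{where }\xi_j=\hat\Lambda_j-\Lambda(\mu_j).
\]
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:conv}.
\end{proof}

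The update uses only $L$ and $\kappa$, so it can be paired with a model-free inner loop. For example, $L=5/4$ and $\kappa=2$ give $q\approx0.92$, although plain iteration diverges on some games in that class.

\section{Minimax Results}
We start with the setting of \cite{fu2019}.

\begin{theorem}[Contraction]\label{thm:con}
Let $0<L<1$ and $\kappa\ge1/(1-L)$. For $0\le S\le m-2$,
\[
\frac{1-L}{8}\,\sqrt{1-\frac Sm}\;L^{S+1}\le\cR(S,\infty)\le L^S.
\]
Moreover, $\cR(m+1,\infty)=0$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:con}.
\end{proof}

Theorem 4.1 of \cite{fu2019} guarantees error $\varepsilon$ with probability $1-\varepsilon^5$. After projection onto the unit ball, such an output has expected error at most $3\varepsilon$. For $m\ge4$, any learner with this guarantee on the contraction class therefore needs
\[
S\ge\min\Bigl\{\frac m2,\ \frac{\log[(1-L)/(34\varepsilon)]}{\log(1/L)}-1\Bigr\}.
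\]
To compare constants, take $A=0$, $B=\tau I$ and $Q=R=I$. Then the constant in their Assumption 3.1 is $L_0=(1+2\tau^2)\|M\|$. It equals $\|M\|$ at $\tau=0$ and is arbitrarily close to it for small $\tau$. So, as a function of $L_0$, their number of rounds is optimal up to an additive term independent of $\varepsilon$ and $m$, until it reaches $m/2$. In this example $b^*=-\tau\mu^*$, so for $\tau\neq0$ our lower bounds, multiplied by $|\tau|$, also apply to the Nash policy.

The next two theorems locate the threshold.

\begin{theorem}[Below the Threshold]\label{thm:below}
Let $L<1+1/\kappa$, $q_1\in(q,1)$ and $S\ge1$.
\begin{itemize}
\item[(i)] If $4S\le n\le\infty$, then $\cR(S,n)\le C\bigl(q_1^S+\shi\sqrt{m/n}\bigr)$, where $C$ depends only on $(L,\kappa,q_1)$.
\item[(ii)] If $m\ge18S^2$, then $\cR(S,n)\ge q^S/\sqrt2$ for every $n\le\infty$.
\item[(iii)] For all $m$ and $n$, we have $\cR(S,n)\ge\frac17\min\{1,\slo\sqrt{m/n}\}$.
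\end{itemize}
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:below}.
\end{proof}

\begin{theorem}[At or Above the Threshold]\label{thm:above}
Let $L\ge1+1/\kappa$. There is an absolute constant $C$ such that the following hold for all $S$ and $n$.
\begin{itemize}
\item[(i)] $\cR(S,n)\ge1-(S+1)/m$.
\item[(ii)] $\displaystyle\cR(S,n)\ge1-C\Bigl(\frac1m+\frac{n}{\kappa^2\slo^2m^2}\Bigr)$.
\item[(iii)] $\cR(S,n)\ge\frac17\min\{1,\kappa\slo\sqrt{m/n}\}$.
\item[(iv)] If $S\ge m+1+\lceil\log m\rceil$ and $n\ge C(m+\kappa^2\shi^2m^2)$, then $\cR(S,n)\le C\kappa\shi\sqrt{m/n}$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:above}.
\end{proof}

Below the threshold, $(\sup_m\cR(S,\infty))^{1/S}$ tends to $q$. At or above it, $\sup_m\cR(S,\infty)=1$ for every $S$. Now fix $L$, $\kappa$, $\slo$ and $\shi$, and let $\varepsilon\le1/10$ and $m$ be large. The sample complexity is $\Theta(m/\varepsilon^2)$ in the first case and $\Theta(m^2+m/\varepsilon^2)$ in the second. In the second case, the error falls from nearly $1$ to $O(m^{-1/2})$ while $n$ grows by only a constant factor.

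The hard games need not have an unstable population. They have $M=I-W/\kappa$ with $W$ orthogonal. Take $A=\frac32I$, $B=\frac12I$ and $Q=R=\Psi_\omega=I$. Then $G=-I$ and $A-BK^*=\frac{7-\sqrt{13}}6I$. For $\kappa\ge2$, we get $\|A-BK^*+\overline A\|<0.94$. A population that follows the Nash policy thus approaches $\mu^*$ geometrically, yet finding $\mu^*$ from frozen states takes $\Omega(m^2)$ transitions.

\section{Conclusion}
For learning from frozen mean-field states, the outer loop of mean-field actor-critic is optimal when only a contraction constant is known. Given also a bound $\kappa$ on the conditioning of the equilibrium, dimension-free convergence extends exactly to $L<1+1/\kappa$. From that point on, the sample complexity is quadratic in the dimension. Two questions remain open. When $X$ is a crescent, we prove that $q$ is optimal only for $m\ge18S^2$, and do not know whether a smaller dimension suffices. We also do not know the best constant in front of $\kappa^2m^2$. Our bounds do not address learners who observe an evolving population.

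\newpage
\appendix
\section{Notations in the Appendix}
We write $\Pi_{\cE}$ for the orthogonal projection onto $\cE$. A \emph{Haar isometry} between Euclidean spaces of dimension $p$ is a map whose matrix in orthonormal bases is uniform on $O(p)$. Absolute determinants are taken in such bases. The digamma function is $\psi$.

Each lower bound averages over a random game in $\cG(L,\kappa)$. By conditioning on the learner's random seed, we may take the learner to be deterministic. Exact answers can simulate noisy ones, and noise $\mathcal N(0,\slo^2I)$ can simulate $G\omega_t$, in both cases by adding independent noise. When exact queries are made to a linear map, we may take them to be orthonormal. To do so, apply Gram-Schmidt and replace a redundant query by a new direction.

\section{Proofs of Theorems}
\subsection{Proof of Theorem \ref{thm:con}}\label{pf:con}
Iterating $\Lambda$ from $0$, with projection onto the unit ball, gives error at most $L^S$. The queries $0,e_1,\ldots,e_m$ determine $\Lambda$. This proves the upper bounds.

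For the lower bound, let $M=LU$ with $U$ uniform on $O(m)$, and let $c=(1-L)e_1$. The game lies in $\cG(L,\kappa)$, and each round reveals one product with $U$. Treat $\hat\mu$ as one more query. We obtain adaptive orthonormal queries $v_1,\ldots,v_{S+1}$ whose span contains $\hat\mu$.

Call a linear map $T$ \emph{expansive} if $\|Tx\|\ge\|x\|$ for all $x$, and define $\Phi(T,c)=\|c\|/|\det T|$. The following lemma describes the effect of one query.

\begin{lemma}\label{lem:step}
Let $U\colon\cE\to\cF$ be a Haar isometry in dimension $p\ge2$, and let $0<L<1$. Fix an expansive $T\colon\cE\to\cF$, a nonzero $c\in\cF$ and a unit vector $v\in\cE$. Put $u=Uv$. Almost surely there are an expansive $T'\colon v^\perp\to u^\perp$ and a nonzero $c'\in u^\perp$, determined by $(T,c,v,u)$, such that
\[
(T-LU)\xi=c\quad\Longrightarrow\quad(T'-LU)\Pi_{v^\perp}\xi=c'.
\]
They satisfy
\[
\EE\log\Phi(T',c')\ge\log\Phi(T,c)+\log L+\tfrac12\bigl[\psi\bigl(\tfrac{p-1}2\bigr)-\psi\bigl(\tfrac p2\bigr)\bigr].
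\]
\end{lemma}
\begin{proof}
The proof is in \S\ref{pf:step}.
\end{proof}

Start from $(T_0,c_0)=(I,c)$. By Lemma \ref{lem:haar}, we can apply Lemma \ref{lem:step} conditionally on the past for $p=m,\ldots,m-S$. This gives pairs $(T_s,c_s)$ with $(T_s-LU)\xi_s=c_s$, where $\xi_s$ is the component of $\mu^*$ orthogonal to $v_1,\ldots,v_s$.

All singular values of $T_s$ are at least one, so $1\le\|T_s\|\le|\det T_s|$. Hence $\Phi(T_s,c_s)\le2\|\xi_s\|\le2$, and the expected logarithms are well defined. Since $\|\xi_{S+1}\|\le\|\hat\mu-\mu^*\|$, telescoping gives
\[
\EE\log\|\hat\mu-\mu^*\|\ge\log\frac{1-L}2+(S+1)\log L+\tfrac12\bigl[\psi\bigl(\tfrac{m-S-1}2\bigr)-\psi\bigl(\tfrac m2\bigr)\bigr].
\]
We have $\log x-1/x\le\psi(x)\le\log x$ and $m-S\ge2$. Thus the bracket is at least
\[
\log\frac{m-S-1}m-2\ge\log\frac{m-S}{16m}.
\]
Jensen's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:below}}\label{pf:below}
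\noindent\textbf{Proof of (i).} Here constants depend on $(L,\kappa,q_1)$. Put $\rho=1+C_0/(1-q_1)$. By Proposition \ref{prop:conv}, the iterates of Algorithm \ref{alg} have norm at most $\rho$ as long as all $\|\xi_s\|\le1$. Since $\Lambda$ is affine,
\[
\Lambda(\mu_s)=\rho\Lambda(\mu_s/\rho)-(\rho-1)\Lambda(0).
\]
We may therefore freeze $\mu_s/\rho$ in round $s$, noting that round $0$ freezes $0$. This settles the case $n=\infty$.

For finite $n$, put $\epsilon=\shi\sqrt{m/n}$. If $\epsilon\ge1$, output $0$. Otherwise run $J=\min\{S,\lceil\log\epsilon/\log q_1\rceil\}$ rounds. Use $\lceil n/4\rceil$ transitions in round $0$ and $\lceil n/(4(J-s)^2)\rceil$ in round $s\ge1$. The total is at most $n/4+\pi^2n/24+J\le n$. Replace the values of $\Lambda$ on the right side of the last display by sample means. If some $\|\mu_s\|>\rho$, stop and output $0$.

The errors of the sample means do not depend on the queries, so all $\xi_s$ can be defined in advance. They satisfy $\EE\|\xi_s\|^2\le C(J-s)^2\epsilon^2$. By Markov's inequality, the probability of stopping is at most $CJ^3\epsilon^2\le C\epsilon$. Proposition \ref{prop:conv} then bounds the expected error by
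\[
C\Bigl(\epsilon+q_1^J+\sum_{j\ge1}jq_1^j\epsilon\Bigr)\le C(q_1^S+\epsilon).
\]

\vskip5pt
\noindent\textbf{Proof of (ii).} Let $f$ be a real polynomial of degree at most $S$. The maximum principle for $\zeta^Sf(\varphi(\zeta))$ gives $q^S|f(1)|\le\max_X|f|$. By separation, the functional $f\mapsto q^Sf(1)$ lies in the convex hull of the functionals $f\mapsto\operatorname{Re}(e^{it}f(z))$ with $z\in X$ and $t\in\RR$. Carath\'eodory's theorem gives $z_1,\ldots,z_{S+2}\in X$ and a probability vector $\nu$ such that
\begin{equation}\label{eq:car}
\sum_j\nu_j|f(z_j)|\ge q^S\qquad\text{whenever }f(1)=1.
\end{equation}

Since $m\ge18S^2\ge2(2S+1)(S+2)$, we can write $\RR^m$ as the orthogonal sum of $S+2$ copies of $\CC^{2S+1}$ and a remainder. Let $D$ multiply copy $j$ by $z_j$ and vanish on the remainder. Let $w$ have component $\sqrt{\nu_j}e_1$ in copy $j$ and zero in the remainder. With $O$ uniform on $O(m)$, take $M=O^\top DO$ and $\mu^*=O^\top w$. The matrix $D$ is normal with spectrum in $X$, so the game lies in $\cG(L,\kappa)$. Its operator satisfies
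\begin{equation}\label{eq:hid}
O\Lambda(\mu)=DO\mu+(I-D)w.
\end{equation}

By Lemma \ref{lem:haar}, we may sample $O$ as it is needed. Let $V$ be the span of the queries and answers so far, on which $O$ has been defined. Let $g_1,\ldots,g_S$ be independent standard Gaussian vectors. If query $s$ has a new direction orthogonal to $V$, map it to the normalized projection of $g_s$ onto $(OV)^\perp$, and enlarge $V$. If the right side of \eqref{eq:hid} then has a new direction orthogonal to $OV$, choose its preimage uniformly on the unit sphere of $V^\perp$, and enlarge $V$ again.

At the end, $O$ is a Haar isometry on $V^\perp$, conditionally on everything sampled. Thus $\Pi_V\mu^*$ is determined, while $\Pi_{V^\perp}\mu^*$ is symmetric and has norm $\operatorname{dist}(w,OV)$. The triangle inequality gives
\[
\EE\|\hat\mu-\mu^*\|\ge\EE\operatorname{dist}(w,OV).
\]

Let $\mathcal I_j\subset\CC^{2S+1}$ be the complex span of the components of $g_1,\ldots,g_S$ in copy $j$. Let $\mathcal I$ be the sum of all $\mathcal I_j$ and the remainder. It is $D$-invariant and contains every $g_s$. Induction using \eqref{eq:hid} shows that
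\[
OV\subset\mathcal I+\{h(D)(I-D)w\colon h\text{ a real polynomial},\ \deg h<S\}.
\]
The variable $\beta_j=\operatorname{dist}(e_1,\mathcal I_j)^2$ has law $\mathrm{Beta}(S+1,S)$, so $\EE\beta_j^{-1}=2$. By \eqref{eq:car} and the Cauchy-Schwarz inequality,
\[
\operatorname{dist}(w,OV)^2\ge\inf_{\deg f\le S,\,f(1)=1}\sum_j\nu_j\beta_j|f(z_j)|^2\ge\frac{q^{2S}}{\sum_j\nu_j/\beta_j}.
\]
Jensen's inequality for $x\mapsto x^{-1/2}$ proves (ii).

\vskip5pt
\noindent\textbf{Proof of (iii).} Take $M=0$ and apply Lemma \ref{lem:loc} with $\sigma=\slo$. \qed

\subsection{Proof of Theorem \ref{thm:above}}\label{pf:above}
For (i) and (ii), let $W$ be uniform on $O(m)$ and take
\[
M=I-W/\kappa,\qquad c=e_1/\kappa,\qquad\mu^*=W^\top e_1.
\]
This game lies in $\cG(L,\kappa)$. Let $\hat v$ be a unit vector whose span contains $\hat\mu$. Then
\begin{equation}\label{eq:corr}
\|\hat\mu-\mu^*\|\ge\bigl(1-\la e_1,W\hat v\ra^2\bigr)^{1/2}\ge1-\la e_1,W\hat v\ra^2.
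\end{equation}

\noindent\textbf{Proof of (i).} We may assume $S<m$. Take orthonormal exact queries $v_1,\ldots,v_{S+1}$ whose span contains $\hat v$. By Lemma \ref{lem:haar}, their images form a uniformly random frame. Hence $\EE\la e_1,W\hat v\ra^2\le\sum_s\EE\la e_1,Wv_s\ra^2=(S+1)/m$.

\vskip5pt
\noindent\textbf{Proof of (ii).} We may give the learner observations $y=Wa+g$, where $a=\mu/(\kappa\slo)$ and $g\sim\mathcal N(0,I)$. A query with $\|a\|>1$ can be simulated by making $k=\lceil\|a\|^2\rceil$ queries at $a/\sqrt k$ and dividing the sum of the answers by $\sqrt k$. So we may assume that the number of queries is bounded and that
\[
\|a_t\|\le1,\qquad\sum_t\|a_t\|^2\le N:=n/(\kappa\slo)^2.
\]
By \eqref{eq:corr}, it suffices to prove
\begin{equation}\label{eq:goal}
\EE\la e_1,W\hat v\ra^2\le C(1/m+N/m^2).
\end{equation}

\noindent\textbf{Part 1. The posterior.} Between the learner's queries, a helper will reveal exact products $Wv$, with $v$ determined by the history. All conditional expectations below refer to this enlarged history. Let $V$ be the span of the revealed directions, and put
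\[
\cE=V^\perp,\quad\cF=(WV)^\perp,\quad p=\dim\cE,\quad Y=\Pi_{\cF}\Bigl(\sum_ty_ta_t^\top\Bigr)\Pi_{\cE},\quad z=\Pi_{\cF}e_1,\quad h=Y^\top z.
\]
The sum runs over the noisy queries made so far.

Given the history, the restriction $W\colon\cE\to\cF$ has density proportional to $\exp\tr(Y^\top W)$ with respect to Haar measure. This follows by induction. Since $\|Wa\|=\|a\|$, a noisy observation multiplies the density by a constant times $\exp\la\Pi_{\cF}y,W\Pi_{\cE}a\ra$. An exact observation $Wv=u$ replaces $Y$ by $\Pi_{u^\perp}Y\Pi_{v^\perp}$, by Lemma \ref{lem:haar}.

The next lemma shows that when $\|Y\|$ is small, what is known about $W^\top z$ is controlled by $h$ alone.

\begin{lemma}\label{lem:post}
Let $W$ have density proportional to $\exp\tr(Y^\top W)$ on $O(p)$, where $\|Y\|\le p/10$. For every $z$ and every unit vector $v$,
\[
\EE\la z,Wv\ra^2\le\frac{9\|z\|^2}p+\frac{2\|Y^\top z\|^2}{p^2}.
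\]
\end{lemma}
\begin{proof}
The proof is in \S\ref{pf:post}.
\end{proof}

\noindent\textbf{Part 2. The helper.} After each noisy query, the helper repeats the following steps until neither applies.
\begin{itemize}
\item[(I)] If $\|h\|^2>m$, reveal $Wv$ for $v=h/\|h\|$.
\item[(II)] If $\|h\|^2\le m$ and $\|Y\|>m/40$, reveal $Wv$ for a top right singular vector $v$ of $Y$.
\end{itemize}
In both cases $v$ is a unit vector in $\cE$. We stop the process and declare failure if $p<m/2$, or if a noisy query has $\|y\|\|a\|>m/40$.

Exact observations do not increase $\|Y\|$. Hence, until failure, $p\ge m/2$ and $\|Y\|\le m/20\le p/10$. Lemma \ref{lem:post} then gives, conditionally on the history,
\begin{equation}\label{eq:key}
\EE\la z,Wv\ra^2\le26\max\{m,\|h\|^2\}/m^2\qquad\text{for all unit }v\in\cE.
\end{equation}

\noindent\textbf{Part 3. A potential.} Define
\[
\Phi=(1-\|z\|^2)+\frac{m-p}m+30\,\frac{\|h\|^2}{m^2}+2\cdot10^5\,\frac{\|Y\|_{\rm F}^2}{m^3}.
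\]
Each term is nonnegative, and initially $\Phi=0$. We bound the conditional drift of $\Phi$, using primes for updated values. For an exact observation $u=Wv$, put $\gamma=\la z,u\ra$. Then $p'=p-1$ and
\[
\|z'\|^2=\|z\|^2-\gamma^2,\qquad h'=\Pi_{v^\perp}(h-\gamma Y^\top u),\qquad\|Y'\|_{\rm F}^2\le\|Y\|_{\rm F}^2-\|Yv\|^2.
\]

In step (I), $\Pi_{v^\perp}h=0$. By \eqref{eq:key}, $\EE\gamma^2\le26\|h\|^2/m^2$, and so $\EE\|h'\|^2\le(m/20)^2\,\EE\gamma^2\le\|h\|^2/10$. Since $1/m\le\|h\|^2/m^2$, the drift is at most $(26+1-27)\|h\|^2/m^2=0$.

In step (II), $\EE\gamma^2\le26/m$ and $\EE\|h'\|^2\le2m+2(m/20)^2\,\EE\gamma^2\le3m$. Also $\|Yv\|^2\ge m^2/1600$. The drift is at most $(26+1+90-125)/m<0$.

Before a noisy query, $\|h\|^2\le m$ and $\|Y\|\le m/40$. Put $\tilde a=\Pi_{\cE}a$ and $\tilde y=W\tilde a+\Pi_{\cF}g$. The query leaves $z$ and $p$ unchanged, while $Y'=Y+\tilde y\tilde a^\top$ and $h'=h+\la z,\tilde y\ra\tilde a$. Using \eqref{eq:key} and $\|a\|\le1$, we get
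\begin{align*}
\EE\|h'\|^2-\|h\|^2&=2\la h,\tilde a\ra\,\EE\la z,W\tilde a\ra+\|\tilde a\|^2\,\EE\la z,\tilde y\ra^2\le(2\sqrt{26}+2)\|a\|^2,\\
\EE\|Y'\|_{\rm F}^2-\|Y\|_{\rm F}^2&=2\,\EE\la Y\tilde a,W\tilde a\ra+\|\tilde a\|^2(\|\tilde a\|^2+p)\le3m\|a\|^2.
\end{align*}
The drift is therefore at most $C\|a\|^2/m^2$. The total number of steps is bounded, so the final value of the potential satisfies $\EE\Phi_{\rm end}\le CN/m^2$.

\vskip5pt
\noindent\textbf{Part 4. The output.} If $p<m/2$, then $\Phi>1/2$. This kind of failure has probability at most $CN/m^2$. Since $\EE\|y\|^4\le Cm^2$, a noisy query causes failure with conditional probability at most $C\|a\|^4/m^2\le C\|a\|^2/m^2$. These probabilities also sum to at most $CN/m^2$.

Without failure, the process ends with $\|h\|^2\le m$, and $\hat v$ is determined by the history. Write
\[
\la e_1,W\hat v\ra=\la e_1-z,W\hat v\ra+\la z,W\Pi_{\cE}\hat v\ra.
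\]
We have $\|e_1-z\|^2=1-\|z\|^2\le\Phi_{\rm end}$. By \eqref{eq:key}, the conditional second moment of the left side is at most $2\Phi_{\rm end}+52/m$. On failure we bound its square by one. This proves \eqref{eq:goal}.

\vskip5pt
\noindent\textbf{Proof of (iii).} Take $M=(1-1/\kappa)I$, so that $c=\mu^*/\kappa$. Apply Lemma \ref{lem:loc} with $\sigma=\kappa\slo$.

\vskip5pt
\noindent\textbf{Proof of (iv).} For $n=\infty$, the queries $0,e_1,\ldots,e_m$ determine $\mu^*$. Otherwise put $\epsilon=\kappa\shi\sqrt{m/n}\le1$. Freeze $0$ for $\lfloor n/4\rfloor$ transitions and each $e_j$ for $\lfloor n/(4m)\rfloor$ transitions. Let column $j$ of $\hat M$ be the sample mean at $e_j$ minus the sample mean at $0$.

The error $\Delta=\|\hat M-M\|$ is a $C\shi\sqrt{m/n}$-Lipschitz function of independent standard Gaussians. Lemma \ref{lem:gauss} gives $\EE(\kappa\Delta)\le C\sqrt m\,\epsilon$ and $\operatorname{Var}(\kappa\Delta)\le C\epsilon^2$. The hypothesis on $n$ makes the mean at most $1/8$. Hence $\kappa\Delta\le1/4$ except with probability $C\epsilon^2$. On this good event, $H=(I-\hat M)^{-1}$ exists and $\|H\|\le4\kappa/3$. If $H$ does not exist, output $0$.

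Now run $J=\lceil\log m\rceil$ further rounds from $\mu_0=0$. In round $j$, use $\lceil n/(8(J-j)^2)\rceil$ transitions to form a sample mean $\Lambda(\mu_j)+\xi_j$. These rounds use at most $n/2$ transitions. Let $\mu_{j+1}$ be the projection onto the unit ball of
\[
\mu_j+H\bigl(\Lambda(\mu_j)+\xi_j-\mu_j\bigr)=\mu^*+H(M-\hat M)(\mu_j-\mu^*)+H\xi_j.
\]
On the good event, $\|H(M-\hat M)\|\le\frac43\kappa\Delta\le\frac13$, so
\[
\|\mu_J-\mu^*\|\le\tfrac43\,3^{1-J}\kappa\Delta+\tfrac43\kappa\sum_{j<J}3^{j+1-J}\|\xi_j\|.
\]
Since $3^{-J}\le1/m$ and $\kappa\,\EE\|\xi_j\|\le C(J-j)\epsilon$, the right side has expectation at most $C\epsilon$. Off the good event, the error is at most $2$. This proves (iv). \qed

\section{Proofs of Propositions}
\subsection{Proof of Proposition \ref{prop:affine}}\label{pf:affine}
Fix a stabilizing $K$. As $b$ varies, the stationary means $(\bar x,\bar u)$ range over all solutions of $(I-A)\bar x-B\bar u=\overline A\mu+d$. The cost equals $\bar x^\top Q\bar x+\bar u^\top R\bar u$ plus terms independent of $b$. At the minimum, $Q\bar x=(I-A)^\top\lambda$ and $R\bar u=-B^\top\lambda$ for a multiplier $\lambda$. Solving for $\lambda$ gives $\bar x=G(\overline A\mu+d)$, for every $K$. Each factor of $G$ is invertible. Finally, $G(x_{t+1}-Ax_t-Bu_t)=\Lambda(\mu)+G\omega_t$. \qed

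\subsection{Proof of Proposition \ref{prop:map}}\label{pf:map}
If $L\le1-1/\kappa$, take $\varphi(\zeta)=1/\zeta$. Otherwise the two boundary circles meet at $a=Le^{i\alpha}=1-e^{-i\beta}/\kappa$ and at $\bar a$. The map $w=(z-\bar a)/(z-a)$ sends both circles to lines through the origin. It sends $\infty,\,-L,\,1,\,1+1/\kappa$ to $1,\,e^{-i\alpha},\,e^{2i\beta},\,e^{i\beta}$, respectively.

Thus $\{|z|>L\}\cup\{\infty\}$ becomes the half-plane $-\alpha<\arg w<\pi-\alpha$, and $\{|z-1|<1/\kappa\}$ becomes $\beta<\arg w<\pi+\beta$. As $\alpha+\beta<\pi$, their union is a sector of opening $\Theta=\pi+\alpha+\beta<2\pi$.

The map $w_1=(e^{i\alpha}w)^{\pi/\Theta}$ sends this sector onto the upper half-plane. The points $z=\infty$ and $z=1$ go to $e^{it_0}$ and $e^{it_1}$, where $t_0=\pi\alpha/\Theta$ and $t_1=\pi(\alpha+2\beta)/\Theta$. Hence $\chi(z)=(w_1-e^{it_0})/(w_1-e^{-it_0})$ maps the complement of $X$ onto the unit disc, with $\chi(\infty)=0$ and
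\[
|\chi(1)|=\sin\frac{t_1-t_0}2\Big/\sin\frac{t_1+t_0}2=q\in(0,1).
\]
Let $\varphi$ be the inverse of $\chi/\chi(1)$. Its normalization determines it uniquely, and $X$ is invariant under conjugation, so its coefficients are real. Injectivity makes its pole simple. \qed

\subsection{Proof of Proposition \ref{prop:conv}}\label{pf:conv}
For $z\notin X$, the two norm constraints on $M$ give
\[
\|(zI-M)^{-1}\|\le1\big/\max\{|z|-L,\ 1/\kappa-|z-1|\}.
\]
Therefore $(\varphi(\zeta)I-M)^{-1}=\sum_{j\ge1}\Gamma_j\zeta^j$ is analytic for $|\zeta|<1/q$. On $|\zeta|=1/q_1$, it is bounded in terms of $(L,\kappa,q_1)$ alone. Cauchy's estimate gives $\|\Gamma_j\|\le Cq_1^j$, with $C$ depending on these three numbers.

As an identity of formal series, the update reads
\[
(\varphi(\zeta)I-M)\sum_s\mu_s\zeta^s=\sum_s(c+\xi_s)\zeta^s.
\]
Hence $\mu_s=\sum_{j=1}^s\Gamma_j(c+\xi_{s-j})$. Since $\varphi(1)=1$, we also have $\mu^*=\sum_{j\ge1}\Gamma_jc$. Subtract and use $\|c\|\le1+L$. \qed

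\section{Proofs of Lemmas}
\subsection{Proof of Lemma \ref{lem:step}}\label{pf:step}
\noindent\textbf{Part 1. Elimination.} Put $w=Tv$, $\Pi=\Pi_{u^\perp}$ and $\delta=L-\la u,w\ra$. Since $u$ is uniform on the sphere and $p\ge2$, we have $\delta\ne0$ almost surely. For $x\in v^\perp$, define
\[
t(x)=\la u,Tx\ra/\delta,\qquad T'x=\Pi T\bigl(x+t(x)v\bigr),\qquad c'=\Pi\bigl(c+\la u,c\ra w/\delta\bigr).
\]
Then $T(x+t(x)v)=T'x+Lt(x)u$. Taking norms gives $\|T'x\|^2+L^2t(x)^2\ge\|x\|^2+t(x)^2$, so $T'$ is expansive.

If $\xi=x+\tau v$ with $x\in v^\perp$ solves $(T-LU)\xi=c$, then
\[
c=(T'-LU)x+(\tau-t(x))(w-Lu).
\]
The component along $u$ gives $\tau-t(x)=-\la u,c\ra/\delta$. The remaining components give $(T'-LU)x=c'$.

Write $T-Luv^\top$ in blocks with respect to $\RR v\oplus v^\perp$ and $\RR u\oplus u^\perp$. Its corner entry is $-\delta$, and the Schur complement of that entry is $T'$. The matrix determinant lemma yields
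\[
|\delta|\,|\det T'|=|\det T|\,\bigl(1-L\la v,T^{-1}u\ra\bigr),
\]
where the last factor is positive because $\|T^{-1}\|\le1$. Also $\delta c'=\Pi(Lc+\Omega u)$, where $\Omega=wc^\top-cw^\top$. The factor $\delta$ cancels in the ratio:
\begin{equation}\label{eq:ratio}
\Phi(T',c')=\frac{\|\Pi(Lc+\Omega u)\|}{|\det T|\,(1-L\la v,T^{-1}u\ra)}.
\end{equation}

\noindent\textbf{Part 2. The drift.} Since $\EE u=0$, Jensen's inequality gives $\EE\log(1-L\la v,T^{-1}u\ra)\le0$. For the numerator, we may scale so that $\|c\|=1$. Choose a unit vector $e\perp c$ with $w\in\operatorname{span}(c,e)$, so that $\Omega=\lambda(ec^\top-ce^\top)$ for some real $\lambda$. The projection of $u$ onto this plane is $r(c\cos\phi+e\sin\phi)$, where $\phi$ is uniform and independent of $r$. As $\Omega u\perp u$,
\begin{align*}
\|\Pi(Lc+\Omega u)\|^2&=L^2-2L\lambda r\sin\phi+\lambda^2r^2-L^2r^2\cos^2\phi\\
&=L^2(1-r^2)\cos^2\phi+(L\sin\phi-\lambda r)^2\\
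&=\bigl|a_+-i\lambda r\zeta+a_-\zeta^2\bigr|^2,
\end{align*}
where $\zeta=e^{-i\phi}$ and $a_\pm=L(\sqrt{1-r^2}\pm1)/2$. In particular, $c'\ne0$ almost surely.

By Jensen's formula, the average of $\log|a_+-i\lambda r\zeta+a_-\zeta^2|$ over the unit circle is at least $\log a_+$. Equality holds at $\lambda=0$, because $|a_-|\le a_+$. The expected logarithm is thus smallest at $\lambda=0$, that is,
\[
\EE\log\|\Pi(Lc+\Omega u)\|\ge\log L+\tfrac12\EE\log(1-\la u,c\ra^2).
\]
The variable $1-\la u,c\ra^2$ has law $\mathrm{Beta}(\frac{p-1}2,\frac12)$, so its expected logarithm is $\psi(\frac{p-1}2)-\psi(\frac p2)$. Substituting into \eqref{eq:ratio} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:post}}\label{pf:post}
By homogeneity, assume $\|z\|=1$. Put
\[
x=W^\top z,\qquad Z=Y^\top W/p,\qquad k=Zx=Y^\top z/p,\qquad\gamma=\la x,v\ra.
\]
The vector $k$ does not depend on $W$, and $\|k\|\le\|Z\|\le1/10$. The density is proportional to $\exp(p\tr Z)$. We must show that $\EE\gamma^2\le9/p+2\|k\|^2$.

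\vskip5pt
\noindent\textbf{Part 1. Integration by parts.} For an antisymmetric $\Omega$, let $\partial_\Omega$ be the derivative along $t\mapsto We^{-t\Omega}$ at $t=0$. Then $\partial_\Omega x=\Omega x$ and $\partial_\Omega Z=-Z\Omega$. For $w\in\RR^p$, let $\cD_w$ denote $\partial_\Omega$ with $\Omega=wx^\top-xw^\top$ evaluated at the current point. It is linear in $w$, and
\[
\cD_wx=w-\la w,x\ra x,\qquad\cD_wZ=kw^\top-Zwx^\top.
\]
For a smooth $f\colon O(p)\to\RR^p$, define
\[
\mathcal Af=\sum_i\cD_{e_i}f_i-(p-1)\la x,f\ra+p\la k,f\ra-p\la x,Zf\ra.
\]
We claim that $\EE\,\mathcal Af=0$. Let $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$. By invariance, $\partial_{\Omega_{ij}}(f_ix_je^{p\tr Z})$ has Haar integral zero. The claim follows by summing over $i$ and $j$ and using
\[
\sum_jx_j\partial_{\Omega_{ij}}=\cD_{e_i},\qquad\sum_j\partial_{\Omega_{ij}}x_j=-(p-1)x_i,\qquad\cD_f\tr Z=\la k,f\ra-\la x,Zf\ra.
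\]

\noindent\textbf{Part 2. The test function.} We look for a bounded $f$ with $\mathcal Af$ close to $-p\gamma$. For $\rho\in[0.9,1.1]$, put $\Gamma=(\rho I+Z)^{-1}$, so that $\|\Gamma\|\le5/4$. Every eigenvalue $\lambda$ of $Z$ has $|\lambda|\le0.1$, and hence
\[
\frac1{\rho+0.1}\le\operatorname{Re}\frac1{\rho+\lambda}\le\frac1{\rho-0.1},\qquad\operatorname{Re}\frac1{(\rho+\lambda)^2}>\frac12.
\]
Thus $\tr\Gamma$ is at least $p$ at $\rho=0.9$ and at most $p$ at $\rho=1.1$. Its derivative in $\rho$ is $-\tr\Gamma^2<-p/2$. There is therefore a unique $\rho=\rho(W)$ in this interval with
\begin{equation}\label{eq:rho}
\tr\Gamma=p,
\end{equation}
and it is smooth by the implicit function theorem. We use this $\rho$ from now on. Differentiating \eqref{eq:rho} gives
\[
(\cD_w\rho)\tr\Gamma^2=\la x,\Gamma^2Zw\ra-\la w,\Gamma^2k\ra,\qquad\text{so}\qquad|\cD_w\rho|\le\|w\|/p.
\]

Take $f=\Gamma v$. Then $\cD_wf=\la x,f\ra\Gamma Zw-\la w,f\ra\Gamma k-(\cD_w\rho)\Gamma f$. By \eqref{eq:rho}, $\tr(\Gamma Z)=p(1-\rho)$, so
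\[
\sum_i\cD_{e_i}f_i=p(1-\rho)\la x,f\ra-\la f,\Gamma k\ra-\cD_{\Gamma f}\rho.
\]
Since $(\rho I+Z)f=v$, we obtain
\[
\mathcal Af+p\gamma=\la x,f\ra+p\la k,f\ra-\la f,\Gamma k\ra-\cD_{\Gamma f}\rho.
\]
The right side has absolute value at most $3+\frac54p\|k\|$.

\vskip5pt
\noindent\textbf{Part 3. The second moment.} We have $\mathcal A(\gamma f)=\gamma\mathcal Af+\cD_f\gamma$, with $|\cD_f\gamma|\le\|f\|\le5/4$ and $|\gamma|\le1$. Applying Part 1 to $\gamma f$ gives
\[
p\,\EE\gamma^2\le\frac{17}4+\frac54p\|k\|\,\EE|\gamma|\le\frac{17}4+\frac p2\,\EE\gamma^2+\frac{25}{32}p\|k\|^2.
\]
Rearranging proves the lemma. \qed

\section{Auxiliary Results}
\begin{lemma}\label{lem:haar}
Let $U\colon\cE\to\cF$ be a Haar isometry and $v\in\cE$ a fixed unit vector. Then $u=Uv$ is uniform on the unit sphere of $\cF$. Given $u$, the restriction $U\colon v^\perp\to u^\perp$ is a Haar isometry. The same holds for $U^{-1}$.
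\end{lemma}
\begin{proof}
This is the column-by-column construction of Haar measure \citep[Chapter 1]{meckes2019}. By induction, it also applies to adaptively chosen directions.
\end{proof}

\begin{lemma}\label{lem:loc}
Every estimator based on $n$ independent samples from $\mathcal N(\mu,\sigma^2I_m)$ satisfies
\[
\sup_{\|\mu\|\le1}\EE\|\hat\mu-\mu\|\ge\tfrac17\min\{1,\sigma\sqrt{m/n}\}.
\]
\end{lemma}
\begin{proof}
Draw $\mu$ uniformly from $\{\pm\tau\}^m$, where $\tau=\min\{m^{-1/2},\sigma n^{-1/2}\}$. The Bayes error for each sign is at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. Hence $\EE\|\hat\mu-\mu\|\ge m^{-1/2}\sum_i\EE|\hat\mu_i-\mu_i|\ge\tau\sqrt m/7$.
\end{proof}

\begin{lemma}\label{lem:gauss}
An $m\times m$ matrix of independent standard Gaussians has expected spectral norm at most $2\sqrt m$. An $\ell$-Lipschitz function of independent standard Gaussians has variance at most $\ell^2$.
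\end{lemma}
\begin{proof}
See \citet[Chapter 7]{vershynin2018} and \citet[Chapter 3]{boucheron2013}, respectively.
\end{proof}

\end{document}
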